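# Generic finite convergence of hierarchy relaxations for robust equilibrium constrained polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial programs with a variational inequality constraint and polytope uncertainty through their Fritz John reformulation, assuming convexity and the Mangasarian–Fromovitz condition at the lower level. The moment-SOS hierarchy converges finitely for generic polynomial programs, but we show that it loses this property here. It is inexact at every level on an open set of problems with linear data and box uncertainty. It also fails, together with the known bounded degree hierarchies, on an open set of perturbations of a problem without uncertainty. We then prove that the products of the lower-level multipliers with the lower-level constraints repair the defect. For arbitrary data, after a generic perturbation of constant and linear terms, the hierarchy strengthened by these products is exact at a finite level and returns the solution, provided a solution lies in the chosen bounding box. The same holds for a hierarchy with semidefinite blocks of fixed size and for a second-order cone hierarchy. The lower-level multipliers need not be unique.

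**Keywords** Global optimization · Robust optimization · Equilibrium constraint · Finite convergence · Moment-SOS hierarchy

## 1 Introduction

In a mathematical program with equilibrium constraints, some variables must solve a variational inequality parametrized by the others. The usual route to a global solution replaces that inequality by its optimality system and relaxes the resulting polynomial program. This paper asks whether such relaxations reach the optimal value after finitely many steps.

**Robust equilibrium constrained polynomial programs.** Let $f,f_j,f_{i,j},g_j,g_{i,j}$ be polynomials on $\mathbb R^n\times\mathbb R^m$, and let $\Gamma$ be a polynomial map into $\mathbb R^m$. Let $U=\operatorname{conv}\{\bar u^k\}\subset\mathbb R^l$ and $V=\operatorname{conv}\{\bar v^k\}\subset\mathbb R^r$ be polytopes. Chuong, Yu, Eberhard, Li and Liu [7] introduced the problem

$$
\begin{aligned}
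\min_{x,y}\ \Big\{f(x,y)\ \Big|\ & f_j(x,y)+\sum_{i=1}^l u_if_{i,j}(x,y)\le0\quad \forall u\in U,\ j=1,\dots,s_1,\\
& y\in Z(x),\quad \langle\Gamma(x,y),z-y\rangle\ge0\quad\forall z\in Z(x)\Big\},
\end{aligned}\tag{REP}
$$

where $Z(x):=\{z\mid g_j(x,z)+\sum_{i=1}^r v_ig_{i,j}(x,z)\le0\ \ \forall v\in V,\ j=1,\dots,s_2\}$. It includes optimistic bilevel programs with a convex lower level.

The paper [7] proves asymptotic convergence of bounded degree relaxations built on [6, 14]; see [5, 9] for related asymptotic results. Its Remark 3.6 asks for verifiable conditions for finite convergence, and notes that the relaxations do not in general provide solutions.

For ordinary polynomial programs, Nie [17] proved that Lasserre's moment-SOS (sum-of-squares) hierarchy [12] converges finitely for generic data, under the Archimedean condition. His theorem and its refinement [8] need independent active gradients and isolated minimizers. Complementarity constraints destroy the first property, and nonunique lower-level multipliers destroy the second. Nie, Wang, Ye and Zhong [18] left the analogous genericity question open for their bilevel subproblems. Other exact relaxations add equations derived from the objective [15, 16]; those considered here do not depend on it in this way.

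We prove the following, for problems with a convex, qualified lower level and a solution in a known box.

1. **Generic finite convergence** (Theorem 3.2). Add to the moment-SOS hierarchy the products of the lower-level multipliers with the lower-level constraints. For generic data, the new hierarchy is exact at a finite level, and its first moments give the solution. The same is true of a bounded degree hierarchy and a second-order cone hierarchy.
2. **A verifiable condition** (Theorem 3.1). These conclusions hold whenever the solution is unique and satisfies explicit first- and second-order conditions. No constraint qualification on the reformulated problem is needed.
3. **Failure of the existing hierarchies** (Theorem 3.4). For $m=2$, the plain moment-SOS hierarchy and the hierarchies of [7, Sect. 3.1] are inexact at every level on an open set of perturbations of one problem. Under box uncertainty, the former fails on an open set of linear problems. For $m=1$ it is generically exact, so its failure begins exactly at $m=2$.

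Several ingredients come from earlier work. Products of constraints are the basis of the reformulation-linearization technique [23]. Kuang et al. [11] attached quadratic SOS and scaled diagonally dominant SOS (SDSOS) multipliers [1] to such products and proved asymptotic convergence. Our transversality argument follows the generic analysis of bilevel programs by Allende and Still [2], including the distinction between a zero and a nonzero multiplier for the stationarity equation. Our passage from local to global certificates is in the spirit of [4, 22], and the decomposition into squares resembles [21, Lemma 3.12].

Section 2 characterizes the solutions of generic problems. Section 3 proves the results on the hierarchies. Section 4 treats the electric vehicle charging model of [7], and Section 5 concludes.

## 2 Preliminaries and generic characterizations

Write $w=(x,y)\in\mathbb R^N$. We denote relative interiors by $\operatorname{ri}$, and the orthogonal projection onto a subspace $\mathcal W$ by $\Pi_{\mathcal W}$.

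Let the vector $F$ collect the polynomials $f_j,f_{i,j}$. Let $G$ collect the $g_j,g_{i,j}$, preceded by a zeroth entry $G_0\equiv0$. The robust constraints need only be imposed at the points $\bar u^k,\bar v^k$, so they read

$$\varphi_i:=\langle d_i,F\rangle\le0\quad(i\in\mathcal I),\qquad \psi_p:=\langle e_p,G\rangle\le0\quad(p\in\mathcal J).$$

Here each $d_i$ has one nonzero block $(1,\bar u^k)$, and each $e_p$ has one nonzero block $(1,\bar v^k)$. These vectors are in general linearly dependent, and no perturbation of the polynomials changes that.

Let $e_0$ be the zeroth unit vector and $\mathcal J_0:=\mathcal J\cup\{0\}$. Fix a vector $\nu$ with $\langle\nu,e_p\rangle=1$ for all $p\in\mathcal J_0$. Let $A(w)$ be the matrix whose zeroth column is $\Gamma(w)$ and whose other columns are the $y$-gradients of the entries of $G$. For $\lambda\in\mathbb R^{\mathcal J_0}$, the *aggregated multiplier* is $\mu(\lambda):=\sum_p\lambda_pe_p$. The Fritz John system is

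$$
\varphi_i\le0,\quad \psi_p\le0,\quad \lambda\ge0,\quad \lambda_p\psi_p=0,\quad A(w)\mu(\lambda)=0,\quad \sum_{p\in\mathcal J_0}\lambda_p=1.\tag{2.1}
$$

**Assumption A.** Each $Z(x)$ is convex. At each $w$ with $\varphi(w)\le0$ and $\psi(w)\le0$, some vector has negative inner product with all active gradients $\nabla_y\psi_p(w)$.

**Assumption B.** Problem (REP) has a solution $\bar w$ with $\|\bar w\|_\infty\le\rho$, where $\rho>0$ is given. We put $\bar f:=f(\bar w)$.

Under Assumption A, $w$ is feasible if and only if (2.1) holds for some $\lambda$; compare [7, Proposition 2.3], which normalizes by $\|\lambda\|=1$. Necessity is the Fritz John theorem. For sufficiency, the qualification forces $\lambda_0>0$, and convexity gives $\langle\nabla_y\psi_p(w),z-y\rangle\le0$ for active $p$ and $z\in Z(x)$.

For $I\subset\mathcal I$, $J\subset\mathcal J$ and $S\subset J_0:=J\cup\{0\}$, put

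$$C_I:=\operatorname{cone}\{d_i\}_{i\in I},\qquad C_J:=\operatorname{cone}\{e_p\}_{p\in J},$$
$$\mathcal U:=\operatorname{span}C_I,\qquad \mathcal V:=\operatorname{span}C_J,\qquad \mathcal D:=\operatorname{span}\{e_p\}_{p\in S}.$$

At a solution $\bar w$ we always take $I,J$ to be the active index sets. We let $\Lambda$ be the polytope of all $\lambda$ satisfying (2.1) at $\bar w$, and $T_0$ the subspace orthogonal to all active gradients $\nabla\varphi_i(\bar w),\nabla\psi_p(\bar w)$.

Given $\bar\mu\in\mu(\Lambda)$, consider the smallest face of $\mathbb R_+e_0+C_J$ containing $\bar\mu$. We take $S$ to be the set of $p\in J_0$ with $e_p$ in this face. Then $e_p\notin\mathcal D$ for $p\in J_0\setminus S$, and every $\lambda\in\Lambda$ with $\mu(\lambda)=\bar\mu$ is supported in $S$.

**Definition 2.1** A solution $\bar w$ is *regular* if it is the only solution and there are $\pi\in\operatorname{ri}C_I$ and $\kappa\in\mathcal V$ such that

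$$
\text{for each }\lambda\in\Lambda\text{ there is }s\in\mathbb R\text{ with }\ \kappa+s\sum_{p\in J}\lambda_pe_p\in\operatorname{ri}C_J,\tag{2.2}
$$

and $L_0:=f+\langle\pi,F\rangle+\langle\kappa,G\rangle$ satisfies one of the following conditions.

**(R1)** $\mu(\Lambda)$ is a single point $\bar\mu$, and there is $\eta\in\mathbb R^m$ for which $L_1(w,\mu):=L_0(w)+\langle\eta,A(w)\mu\rangle$ has these properties:

- $\nabla_wL_1(\bar w,\bar\mu)=0$;
- $\zeta_p:=\langle\eta,A(\bar w)e_p\rangle$ is zero for $p\in S$ and positive for $p\in J_0\setminus S$;
- $\nabla^2L_1(\bar w,\bar\mu)$ is positive definite on the subspace $T_1\subset T_0\times\mathcal D$ annihilated by the differentials of $A(w)\mu$ and $\langle\nu,\mu\rangle$ at $(\bar w,\bar\mu)$.

**(R2)** $\nabla L_0(\bar w)=0$, and $\nabla^2L_0(\bar w)$ is positive definite on $T_0$.

These conditions are forms of strong stationarity [20], strict complementarity and second-order sufficiency.

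**Generic data.** Fix arbitrary data. For $\theta=(c,b,\beta,B)$, add $\langle c,w\rangle$ to $f$, add $b$ to $F$, add $B_0$ to $\Gamma$, and add $\beta_j+\langle B_j,y\rangle$ to each entry $G_j$ with $j\ge1$. This adds the matrix $B$ to $A(w)$. A property is *generic* if it holds for all $\theta$ outside a proper algebraic subset of the parameter space. These perturbations preserve affine and bilevel structure, and convexity of the constraint functions. We omit $\theta$ from the notation.

For any $I,J,S$, define on $\mathbb R^N\times\mathcal D$ the map

$$\Theta(w,\mu):=\big(\Pi_{\mathcal U}F(w),\ \Pi_{\mathcal V}G(w),\ A(w)\mu,\ \langle\nu,\mu\rangle-1\big).$$

In the next lemma, $L_0$ is a function of $(w,\pi,\kappa)\in\mathbb R^N\times\mathcal U\times\mathcal V$. The Lagrangian $L:=L_1+\tau(\langle\nu,\mu\rangle-1)$ is a function of these variables and of $(\mu,\eta,\tau)\in\mathcal D\times\mathbb R^m\times\mathbb R$. Call $(\pi,\kappa)$ *borderline* if $\pi$ is on the relative boundary of $C_I$, or $\kappa$ is on that of

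$$C_{J,S}:=C_J+\operatorname{span}\{e_p\}_{p\in S\setminus\{0\}}.$$

**Lemma 2.2** *Generically, the following hold for all $I,J,S$.*

*(i) $\Theta$ is a submersion at each of its zeros.*

*(ii) At each critical point of $L$ with $\eta\ne0$, the Hessian of $L$ is nonsingular, $(\pi,\kappa)$ is not borderline, and $\langle\eta,A(w)e_p\rangle\neq0$ whenever $e_p\notin\mathcal D$.*

*(iii) At each critical point of $L_0$, the Hessian of $L_0$ is nonsingular, $(\pi,\kappa)$ is not borderline, and $A(w)|_{\mathcal D}$ has maximal rank.*

*(iv) $f$ has at most one minimizer on the set $K$ of all $w$ for which (2.1) is solvable.*

*Proof* There are finitely many triples $I,J,S$, and each exceptional set is semialgebraic. It therefore suffices to show that each has measure zero [3].

We begin with (ii). We claim that $\nabla L$, as a function of $\theta$ and the variables together, is a submersion at its zeros with $\eta\ne0$. Scaling $\mu$ adjusts $\partial_\tau L$. Next, varying $(B,\tau)$ changes $(\partial_\eta L,\partial_\mu L)$ by

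$$\big(\delta B\,\mu,\ \Pi_{\mathcal D}(\delta B^T\eta+\delta\tau\,\nu)\big).$$

If $(a,d)\in\mathbb R^m\times\mathcal D$ annihilates all these vectors, then $a\mu^T+\eta d^T=0$ and $\langle\nu,d\rangle=0$. Applying the matrix to $\nu$ gives $a=0$, and then $d=0$. So this pair of components can be adjusted arbitrarily. Finally, $b,\beta,c$ adjust $\partial_\pi L,\partial_\kappa L,\partial_wL$, respectively, and affect nothing else. This proves the claim.

These zeros thus form a semialgebraic manifold $W$ of the same dimension as the parameter space. By Sard's theorem, almost every $\theta$ is a regular value of the projection of $W$ to that space. For such $\theta$ the Hessians are nonsingular.

Within $W$ we can move $(\pi,\kappa)$ freely, compensating with $c$. We can also add $\eta d^T$ to $B$ for any $d\perp\mathcal D$, compensating with $\beta$ and $c$. Hence the other conditions in (ii) fail on a semialgebraic subset of $W$ with empty interior. That subset has smaller dimension, so its projection has measure zero.

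The proof of (iii) is the same. Here $(b,\beta,c)$ already make $\nabla L_0$ a submersion, and $B$ can be moved freely after compensating with $\beta,c$. For (i), scaling $\mu$ and varying $B,b,\beta$ make $\Theta$ a submersion, and Sard's theorem applies again.

For (iv), fix $(b,\beta,B)$. The set $K$ is closed. For each $j\in\mathbb N$ with $K\cap[-j,j]^N\neq\emptyset$, the minimum of $f$ on this intersection is concave in $c$, and every minimizer is a supergradient. The minimizer is therefore unique for almost every $c$. Now take the union over $j$ and apply Fubini's theorem. □

**Proposition 2.3** *For generic data satisfying Assumptions A and B, the solution $\bar w$ is regular. If $\mu(\Lambda)$ is a single point, then (R1) holds. If $m=1$, then either (R1) holds, or (R2) holds with $\kappa\in\operatorname{ri}C_J$.*

*Proof* Uniqueness is Lemma 2.2(iv). Fix $\bar\lambda\in\Lambda$ and put $\bar\mu:=\mu(\bar\lambda)$. Zeros of $\Theta$ near $(\bar w,\bar\mu)$ give feasible points, so $(\bar w,\bar\mu)$ minimizes $f$ locally on $\Theta^{-1}(0)$. By Lemma 2.2(i), it extends to a critical point of $L$, and $\nabla^2L_1$ is positive semidefinite on $T_1=\ker d\Theta$. Pairing $\partial_\mu L=0$ with $\bar\mu$ gives $\tau=0$. Hence $\zeta_p=0$ for $p\in S$.

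*Signs of the multipliers.* Take $\delta F\in\mathcal U$, $\delta G\in\mathcal V$ and any $\delta\mu$. The implicit function theorem gives a smooth curve $(w(t),\mu(t))\in\mathbb R^N\times\mathcal D$ through $(\bar w,\bar\mu)$ along which

$$\Pi_{\mathcal U}F=t\,\delta F,\quad \Pi_{\mathcal V}G=t\,\delta G,\quad A(w)(\mu+t\,\delta\mu)=0,\quad\langle\nu,\mu+t\,\delta\mu\rangle=1.$$

Differentiating $L_1(w(t),\mu(t)+t\,\delta\mu)$ yields

$$\tfrac{d}{dt}f(w(t))\big|_{t=0}=-\langle\pi,\delta F\rangle-\langle\kappa,\delta G\rangle+\langle\eta,A(\bar w)\delta\mu\rangle .$$

The point $w(t)$ is feasible for small $t\ge0$ in each of the following cases, the other two variations being zero:

- $\delta F$ is in the polar cone of $C_I$;
- $\delta G$ is in the polar cone of $C_{J,S}$;
- $\delta\mu=e_p$ with $p\in J_0$.

Therefore $\pi\in C_I$, $\kappa\in C_{J,S}$ and $\zeta_p\ge0$ on $J_0$.

If $\eta=0$, then $(\bar w,\pi,\kappa)$ is critical for $L_0$. So, whatever $\eta$ is, Lemma 2.2 gives $\pi\in\operatorname{ri}C_I$ and $\kappa\in\operatorname{ri}C_{J,S}$. Put $\mu':=\sum_{p\in J}\bar\lambda_pe_p$. For $p\in S\setminus\{0\}$ and small $\epsilon>0$ we have $\mu'-\epsilon e_p\in C_J$. Thus $C_{J,S}=C_J+\mathbb R\mu'$, whose relative interior is $\operatorname{ri}C_J+\mathbb R\mu'$. This proves (2.2) at $\bar\lambda$.

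*Case 1: $\eta\ne0$ for some $\bar\lambda\in\Lambda$.* By Lemma 2.2(ii), $\zeta_p>0$ on $J_0\setminus S$. Since the Hessian of $L$ is nonsingular, $\nabla^2L_1$ is nondegenerate on $T_1$, hence positive definite there.

Any $\lambda\in\Lambda$ satisfies $\sum_p\zeta_p\lambda_p=0$, so it is supported in $S$. Then $(0,\mu(\lambda)-\bar\mu)\in T_1$. The Hessian form vanishes on this vector because $L_1$ is affine in $\mu$. Hence $\mu(\lambda)=\bar\mu$, and (2.2) and (R1) hold.

*Case 2: $\eta=0$ for every $\bar\lambda\in\Lambda$.* Since the Hessian of $L_0$ is nonsingular, the equation $\nabla_wL_0(\bar w)=0$ determines $(\pi,\kappa)$. This pair is thus independent of $\bar\lambda$, and (2.2) holds.

The map $A(\bar w)|_{\mathcal D}$ has maximal rank and annihilates $\bar\mu\ne0$, so it is onto. Consequently $(A(\bar w),\nu^T):\mathcal D\to\mathbb R^{m+1}$ is onto, and $T_1$ projects onto $T_0$. Hence $\nabla^2_wL_0$ is positive semidefinite on $T_0$. It is nondegenerate there by Lemma 2.2(iii), which proves (R2).

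Suppose in addition that $\mu(\Lambda)=\{\bar\mu\}$. If $p\in J_0$ and $d\in\mathcal D+\mathbb R_+e_p$ is annihilated by $(A(\bar w),\nu^T)$, then $\bar\mu+td\in\mu(\Lambda)$ for small $t>0$, so $d=0$. By the surjectivity just proved, this forces $S=J_0$. It also shows that $T_1\to T_0$ is injective. Thus (R1) holds with $\eta=0$.

Finally, let $m=1$ and suppose that $\mu(\Lambda)$ is not a point, so that we are in Case 2. By Assumption A, the numbers $\partial_y\psi_p(\bar w)$, $p\in J$, have the same strict sign. Nonuniqueness then forces $\Gamma(\bar w)$ to have the opposite sign, and $\dim C_J\ge2$. So every $p\in J$ admits a multiplier supported in $\{0,p\}$. Every facet of $C_J$ contains some $e_p$, and (2.2) shows that its inner normal is positive on $\kappa$. Hence $\kappa\in\operatorname{ri}C_J$. □

## 3 Finite convergence of hierarchy relaxations

Let $\mathcal G$ consist of the polynomials $-\varphi_i$, $-\psi_p$, $\lambda_p$ and $\rho\pm w_j$. Let $\mathfrak h\subset\mathbb R[w,\lambda]$ be the ideal generated by the equations in (2.1). Together they define a compact set $X$. We consider four cones, each of which includes $\mathfrak h$ as a summand.

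**Moment-SOS relaxations.** $\mathbf Q$ consists of the sums $\sigma_0+\sum_{g\in\mathcal G}\sigma_gg$ with SOS multipliers.

**Strengthened moment-SOS relaxations.** $\mathbf Q^+$ is defined in the same way, after adding to $\mathcal G$ the redundant constraints

$$-\lambda_{p'}\psi_p\ge0\qquad(p'\in\mathcal J_0,\ p\in\mathcal J).\tag{3.1}$$

**Bounded degree relaxations.** $\mathbf B$ consists of the sums of terms $\sigma\gamma$, where $\gamma$ is a possibly empty product of members of $\mathcal G$, and $\sigma$ is an SOS of degree at most two.

**Second-order cone relaxations.** Let $\xi$ list the entries of $w$, $\lambda$ and $\mu(\lambda)$, each shifted by a constant so as to be positive on $X$. The cone $\mathbf S$ is defined like $\mathbf B$, with $\sigma$ a sum of binomial squares $(a\xi^\alpha-a'\xi^{\alpha'})^2$, that is, SDSOS in $\xi$.

For each of these cones $\mathbf C$, let $\mathbf C_k$ be the part with multipliers of degree at most $2k$, including those of the equations, and with at most $k$ factors in each $\gamma$. The $k$th relaxation is

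$$\operatorname{val}(\mathbf C_k):=\sup\{t\mid f-t\in\mathbf C_k\}.$$

Its dual minimizes $\mathcal L(f)$ over linear functionals with $\mathcal L(1)=1$ and $\mathcal L\ge0$ on $\mathbf C_k$. The semidefinite blocks of $\mathbf B_k$ have size independent of $k$, and those of $\mathbf S_k$ have size two.

We say that $\mathbf C$ is *exact* if

$$f-\bar f-\epsilon\|w-\bar w\|^2\in\mathbf C_{k_0}\quad\text{for some }k_0\text{ and }\epsilon>0.\tag{3.2}$$

Every $\mathbf C_k$ with $k\ge1$ contains all squares $(w_j-t)^2$. So (3.2) implies $\operatorname{val}(\mathbf C_k)=\bar f$ for $k\ge k_0$. It also gives

$$\mathcal L(f)\ge\bar f+\epsilon\|\mathcal L(w)-\bar w\|^2$$

for every dual feasible $\mathcal L$. Evaluation at a point of $\{\bar w\}\times\Lambda$ is therefore dual optimal, and **every dual optimal solution satisfies $\mathcal L(w)=\bar w$.**

We use two classical theorems. Consider a set defined by polynomial equations and inequalities, such that upper and lower bounds on every variable are linear consequences of its affine constraints. Let a polynomial be positive on this set. Then, modulo the equations, it is

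- an SOS plus an SOS combination of the inequalities (Putinar [19]);
- a nonnegative combination of products of the inequalities (Krivine [10]; see [4, Theorem 6.1]).

Both theorems apply to $X$ and to $\Lambda$. We write $\mathbf P$ for Krivine's cone for $X$, so $\mathbf P\subset\mathbf B\cap\mathbf S$.

### 3.1 Relaxations with finite convergence

**Theorem 3.1** (Finite convergence under regularity) *Let Assumptions A and B hold, and let $\bar w$ be regular. Then $\mathbf Q^+$, $\mathbf B$ and $\mathbf S$ are exact. If (R1) holds or $\kappa\in\operatorname{ri}C_J$, then $\mathbf Q$ is exact as well.*

*Proof* Put $\bar X:=\{\bar w\}\times\Lambda$, which is the zero set of $f-\bar f$ in $X$. Under (R1), let

$$\Delta:=\big(w-\bar w,\ \mu(\lambda)-\bar\mu,\ (\lambda_p)_{p\in\mathcal J_0\setminus S}\big).$$

Otherwise (R2) holds, and we let $\Delta:=w-\bar w$. In both cases $X\cap\{\Delta=0\}=\bar X$. Let $\mathfrak a$ be the ideal generated by the entries of $\Delta$.

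*Step 1: a local identity.* We show that

$$f-\bar f\equiv\sum_{g\in\mathcal G'}b_gg+q(\Delta)\pmod{\mathfrak h+\mathfrak a^3},\tag{3.3}$$

where $\mathcal G'\subset\mathcal G\cap\mathfrak a$, each polynomial $b_g$ is positive on $\bar X$, and $q$ is a positive definite quadratic form.

Call a linear form $\ell$ *admissible* if $\ell(\Delta)$ is congruent modulo $\mathfrak h+\mathfrak a^2$ to zero or to some $g\in\mathcal G'$. Adding $M\ell^2$ to $q$ preserves (3.3), provided that in the second case we replace $b_g$ by $b_g-Mg$. This leaves $b_g$ unchanged modulo $\mathfrak a$. By Finsler's lemma, it therefore suffices to make $q$ positive definite on the common kernel of the admissible forms.

In both cases, $-\langle\pi,F\rangle=\sum_{i\in I}\pi_i(-\varphi_i)$ with constants $\pi_i>0$.

*Suppose that (R1) holds.* Taylor expansion of $L_1$ gives, modulo $\mathfrak h+\mathfrak a^3$,

$$f-\bar f\equiv-\langle\pi,F\rangle-\langle\kappa,G\rangle+\sum_{p\notin S}\zeta_p\lambda_p+q(\Delta),$$

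where $q$ is half the Hessian form of $L_1$. For $p\notin J_0$, we use $\lambda_p\psi_p\in\mathfrak h$ to replace $\zeta_p$ by $\zeta_p-M\psi_p$. This is positive on $\bar X$ for large $M$.

Fix $\bar\lambda\in\Lambda$. By (2.2), $\kappa=\sum_{p\in J}(\kappa_p-s\bar\lambda_p)e_p$ with all $\kappa_p>0$. The vector $\sum_{p\in J}(\lambda_p-\bar\lambda_p)e_p$ takes values in $\mathcal V$. Its entries lie in $\mathfrak a$, because it equals $\mu(\lambda)-\bar\mu-\sum_{p\notin J_0}\lambda_pe_p$ with the zeroth entry set to zero. So it can be written as $\sum_{p\in J}a_pe_p$ with $a_p\in\mathfrak a$. Since $\sum_{p\in J}\lambda_p\psi_p\in\mathfrak h$, we obtain

$$-\langle\kappa,G\rangle\equiv\sum_{p\in J}(\kappa_p+sa_p)(-\psi_p)\pmod{\mathfrak h}.$$

The following forms are admissible:

- the linear parts of the active $-\varphi_i$ and $-\psi_p$, and the $\lambda_p$ with $p\notin S$;
- the linear parts of $A(w)\mu$ and $\langle\nu,\mu\rangle-1$;
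- the components of $\Pi_{\mathcal D^\perp}(\mu-\bar\mu-\sum_{p\notin S}\lambda_pe_p)$, which vanish when $\mu=\mu(\lambda)$.

Their common kernel is $T_1\times\{0\}$. This proves (3.3), with every $b_g$ constant modulo $\mathfrak a$.

*Suppose instead that (R2) holds.* Then $f-\bar f\equiv-\langle\pi,F\rangle-\langle\kappa,G\rangle+q(\Delta)$ modulo $\mathfrak a^3$, with $q$ positive definite on $T_0$. Consider the affine space

$$\mathcal A:=\Big\{a\in\mathbb R^J\ \Big|\ \sum_{p\in J}a_pe_p=\kappa\Big\}.$$

By (2.2), each point of $\Lambda$ has a neighbourhood on which $a_p+s\lambda_p>0$ for all $p\in J$, for some $a\in\mathcal A$ and $s\in\mathbb R$. Since $\lambda\ge0$, we may use a single $s$ on a finite subcover. A partition of unity gives a continuous map $a:\Lambda\to\mathcal A$ satisfying the same inequalities. By the Weierstrass theorem, we may take $a$ to be a polynomial map into $\mathcal A$. Then

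$$-\langle\kappa,G\rangle\equiv\sum_{p\in J}\big(a_p(\lambda)+s\lambda_p\big)(-\psi_p)\pmod{\mathfrak h},$$

which proves (3.3). Only the coefficients of the $-\psi_p$ can be nonconstant modulo $\mathfrak a$. If $\kappa\in\operatorname{ri}C_J$, they too can be chosen constant.

*Step 2: the first-order terms.* We replace $\sum b_gg$ in (3.3) by a polynomial $R$ that lies in $\mathbf P$, $\mathbf Q$ or $\mathbf Q^+$, as needed.

For $\mathbf B$ and $\mathbf S$, choose $M$ so that $b_g+M\|\Delta\|^2>0$ on $X$ for all $g\in\mathcal G'$. Then $R:=\sum(b_g+M\|\Delta\|^2)g$ lies in $\mathbf P$, and the change lies in $\mathfrak a^3$.

For $\mathbf Q$ and $\mathbf Q^+$, consider first a coefficient $b_g=\delta+a$ with $\delta>0$ and $a\in\mathfrak a$. Replace it by the square $\delta(1+a/(2\delta))^2$. This changes $b_gg$ by an element of $\mathfrak a^3$, and settles the cases in which exactness of $\mathbf Q$ is asserted.

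It remains to treat $g=-\psi_p$ for $\mathbf Q^+$. Apply Putinar's theorem on $\Lambda$ to $b_g(\bar w,\cdot)-\delta$, with $\delta>0$ small. The equations of $\Lambda$ are those of (2.1) evaluated at $\bar w$, so they lie in $\mathfrak h+\mathfrak a$. Hence

$$b_g\equiv\delta+a+\sigma+\sum_{p'\in\mathcal J_0}\sigma_{p'}\lambda_{p'}\pmod{\mathfrak h},$$

with $a\in\mathfrak a$ and SOS polynomials $\sigma,\sigma_{p'}$. Replace $\delta+a$ by a square as before. After multiplication by $g$, all terms lie in $\mathbf Q^+$ because of (3.1).

*Step 3: the second-order terms.* Rescale the entries of $\Delta$ so that $\Delta_j=\xi_j/\bar\xi_j-1$, where $\bar\xi_j>0$ is the value on $\bar X$ of the corresponding entry of $\xi$. For an integer vector $\omega$ with positive and negative parts $\omega^\pm$, put

$$\ell_\omega:=\begin{cases}(1+\Delta)^{\omega^+}-(1+\Delta)^{\omega^-}&\text{for }\mathbf S,\\ \langle\omega,\Delta\rangle&\text{for the other cones.}\end{cases}$$

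Then $\ell_\omega\equiv\langle\omega,\Delta\rangle$ modulo $\mathfrak a^2$. Equality holds on the set $\Omega_0$ of unit vectors and their pairwise differences. The squares $\ell_\omega^2$, $\omega\in\Omega_0$, generate $\mathfrak a^2$. So every element of $\mathfrak a^3$ is a combination of them with coefficients in $\mathfrak a$.

The convex cone generated by squares of integer linear forms is dense in the positive semidefinite cone, and hence contains its interior. Apply this to $q-\delta\sum_{\omega\in\Omega_0}\langle\omega,\cdot\rangle^2$ for small $\delta>0$. It follows that $q$ is a strictly positive combination of the $\langle\omega,\cdot\rangle^2$ over a finite set $\Omega\supset\Omega_0$. Consequently

$$f-\bar f\equiv R+\sum_{\omega\in\Omega}c_\omega\ell_\omega^2\pmod{\mathfrak h},\tag{3.4}$$

with polynomials $c_\omega$ that are positive on $\bar X$.

*Step 4: a global certificate.* Choose $\delta>0$ so that $t:=\delta\sum_{\omega\in\Omega}\ell_\omega^2\le1/2$ on $X$. Note that $t>0$ on $X\setminus\bar X$. For $j\ge1$ put

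$$\chi:=(1-t)^{2j},\qquad \phi:=\sum_{i=0}^{2j-1}(1-t)^i.$$

Then $1=\chi+t\phi$, and $\phi\ge1$ on $X$. Multiplying (3.4) by $\chi$ and adding $t\phi(f-\bar f)$ gives

$$f-\bar f\equiv\chi R+\sum_{\omega\in\Omega}\big(\chi c_\omega+\delta\phi(f-\bar f)\big)\ell_\omega^2\pmod{\mathfrak h}.\tag{3.5}$$

Take an open neighbourhood of $\bar X$ in $X$ on which all $c_\omega$ are positive. There the coefficients in (3.5) are positive for every $j$. On the rest of $X$, $f-\bar f$ is bounded away from zero, while $\chi\to0$ uniformly. So for large $j$ all the coefficients are positive on $X$. They remain positive after $\epsilon\|w-\bar w\|^2$ is subtracted from the terms indexed by unit vectors, if $\epsilon$ is small.

These coefficients lie in $\mathbf Q\cap\mathbf P$ by the theorems of Putinar and Krivine. Their products with $\ell_\omega^2$ therefore lie in the required cone. So does $\chi R$, because $\chi$ is a square and belongs to $\mathbf P$. This proves (3.2). □

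Combining Proposition 2.3 and Theorem 3.1 gives the main result.

**Theorem 3.2** (Generic finite convergence) *Fix any polynomial data and any polytopes $U,V$. For every $\theta$ outside a proper algebraic set, if the perturbed problem satisfies Assumptions A and B, then:*

*(i) it has a unique solution $\bar w$;*

*(ii) $\mathbf Q^+$, $\mathbf B$ and $\mathbf S$ are exact, so for all large $k$ their relaxations have value $\operatorname{val}(\mathrm{REP})$ and every dual optimal solution satisfies $\mathcal L(w)=\bar w$;*

*(iii) the same holds for $\mathbf Q$ if $m=1$ or if the aggregated multiplier at $\bar w$ is unique.*

Apart from the statement for $m=1$, Assumption A was used only to identify the feasible set with the projection of (2.1). Without it, the other conclusions hold for the minimization of $f$ subject to (2.1).

### 3.2 Relaxations without finite convergence

The plain moment-SOS hierarchy is sensitive to solutions of the equations in (2.1) at which $\lambda$ has negative entries. The next lemma makes this precise.

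**Lemma 3.3** *Let $z_0,\dots,z_j$ be real analytic arcs on $[0,1]$ with a common initial point $z'$, not necessarily in $X$. Assume that $\mathfrak h$ vanishes along them, that $z_i([a,1])\subset X$ for some $a<1$, and that $f\circ z_0\equiv\bar f$. Let $d$ be a linear combination of their initial velocities. Suppose that $\partial_df(z')<0$, and that $\partial_dg(z')\ge0$ for every $g\in\mathcal G$ vanishing identically along $z_0$. Then $\operatorname{val}(\mathbf Q_k)<\bar f$ for all $k$.*

*Proof* The functionals

$$\mathcal L_0(P):=\int_a^1P(z_0(s))\,ds,\qquad\mathcal L_1(P):=\partial_dP(z'),\qquad\mathcal L_2(P):=\sum_{i=0}^j\int_a^1P(z_i(s))\,ds$$

vanish on $\mathfrak h$. Let $g\in\mathcal G\cup\{1\}$ and $\deg P\le k$. Put $\alpha_i:=\mathcal L_i(gP^2)$. Then $\alpha_0,\alpha_2\ge0$, and

$$\alpha_1=\partial_dg(z')P(z')^2+2P(z')\,g(z')\partial_dP(z').$$

If $g$ vanishes along $z_0$, then $\alpha_1\ge0$.

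Otherwise, analyticity shows that $\alpha_0=0$ forces $P(z')=0$. Likewise, $\alpha_2=0$ forces $g(z')\partial_dP(z')=0$: if $g(z')\ne0$, then $P$ must vanish along every arc. In finite dimensions, a linear form vanishing on the kernel of a positive semidefinite form is bounded by a multiple of its square root. Hence

$$|\alpha_1|\le C\big(\alpha_0+2\sqrt{\alpha_0\alpha_2}\big),$$

with $C$ independent of $P$ and $g$.

It follows that $\mathcal L:=\mathcal L_0+\epsilon\mathcal L_1+\epsilon^{3/2}\mathcal L_2$ is nonnegative on $\mathbf Q_k$ for small $\epsilon>0$. Also $\mathcal L(1)>0$, and

$$\mathcal L(f-\bar f)=\epsilon\,\partial_df(z')+O(\epsilon^{3/2})<0.$$

Thus $\operatorname{val}(\mathbf Q_k)\le\mathcal L(f)/\mathcal L(1)<\bar f$. □

**Theorem 3.4** (Failure on open sets) *Let $\rho\ge3$. There are problems as follows, all satisfying Assumptions A and B.*

*(i) There is a problem with $n=m=2$ and no uncertainty such that, for all sufficiently small $\theta$, we have $\operatorname{val}(\mathbf Q_k)<\operatorname{val}(\mathrm{REP})$ for every $k$. The same strict inequality holds for all relaxations of [7, Sect. 3.1], at every level and every SOS degree.*

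*(ii) Let $n=3$, $m=2$ and $V=[-1,1]^2$. In the coefficient space of problems with affine $f,F,G$ and constant $\Gamma$, with $l=0$, $s_1=10$ and $s_2=2$, there is a nonempty open set on which $\operatorname{val}(\mathbf Q_k)<\operatorname{val}(\mathrm{REP})$ for every $k$.*

*The assertions about $\mathbf Q$ persist if $\lambda$ is normalized by $\|\lambda\|^2=1$ or by $\lambda_0=1$, and if finitely many polynomials positive on $X$ are added to $\mathcal G$.*

*Proof* We write all multipliers with $\lambda_0=1$. Their coordinate sums will be close to $2$, so passing to either of the other normalizations preserves analyticity. Polynomials positive on $X$ impose no condition in Lemma 3.3.

(i) Take the upper-level constraints $|x_1|\le2$, $|x_2|\le\frac12$, $|y_1|,|y_2|\le1$, and let

$$\psi_1=y_1-y_2-x_1,\qquad\psi_2=y_1+y_2,\qquad\psi_3=y_1+2y_2,\qquad\Gamma=(-1,-x_1).$$

With $t_p:=-\psi_p$, put

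$$f=2x_1^2-t_1+4t_2+t_3+x_2^2-x_2^3=2x_1^2-x_1+t_2+3t_3+x_2^2-x_2^3.\tag{3.6}$$

Now perturb by a small $\theta$. Assumption A holds with the vector $(-1,0)$. The perturbed $t_p$ are affine coordinates on $(x_1,y)$-space. Define $\bar w$ by $t=0$ and by letting $\bar x_2\approx0$ minimize $E(x_2):=x_2^2-x_2^3+c_2x_2$ on its feasible interval. Then

$$f-f(\bar w)=2(x_1-\bar x_1)^2+\sum_{p=1}^3\kappa_pt_p+E(x_2)-E(\bar x_2),\qquad\kappa\approx(-1,4,1).$$

The point $\bar w$ is feasible, with a multiplier $\lambda^+\approx(1,\frac35,\frac15,\frac15)$.

At feasible points with $x_1\ge\frac34$, the second expression in (3.6) gives $f\ge\frac38-O(\|\theta\|)>f(\bar w)$. If $x_1\le\frac34$, the vector $(-7,8)$ has positive inner product with $\Gamma$, $\nabla_y\psi_2$ and $\nabla_y\psi_3$. Then (2.1) forces $\lambda_1>0$, so $t_1=0$. Hence $\bar w$ is the unique solution.

Define the arc $z_1$ by $t=(\frac32s,0,0)$, $x_2=\bar x_2$ and $\lambda_1=0$, solving $A(w)\mu(\lambda)=0$ for $\lambda_2,\lambda_3$. At $\theta=0$ this gives

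$$x_1=\tfrac32s,\qquad y=0,\qquad\lambda=(1,\,0,\,2-x_1,\,x_1-1).$$

The arc starts at $z'=(\bar w,\lambda')$ with $\lambda'\approx(1,0,2,-1)$. Put $z_0(s):=(\bar w,(1-s)\lambda'+s\lambda^+)$. Both arcs satisfy the equations, and both lie in $X$ for $s$ near $1$.

Only the members $t_1,t_2,t_3$ of $\mathcal G$ vanish along $z_0$. Their derivatives along $d:=\dot z_1(0)$ are nonnegative, whereas $\partial_df(z')=\frac32\kappa_1<0$. So Lemma 3.3 applies.

For the relaxations of [7] we adapt an observation of Lasserre [13] on linear programming relaxations. Their certificates consist of an SOS and a nonnegative combination of products of factors $\widehat G$ and $1-\widehat G$, where $\widehat G$ runs through the scaled constraints. Let $\bar z:=(\bar w,\lambda^+/\|\lambda^+\|)$, and obtain $z''$ from $\bar z$ by setting $x_2=2$.

All factors are nonnegative at $\bar z$. Those involving $x_2$ come from its two bounds. They are positive at $\bar z$, since the slacks there are near $\frac12$ and the scaling constant in [7, (3.1)] exceeds $1$. So each product is either positive at $\bar z$ or zero at both points.

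At a fixed level, the functional $P\mapsto P(\bar z)+\epsilon P(z'')$ is therefore nonnegative on all certificates for small $\epsilon>0$. It is negative on $f-\bar f$, because $f(z'')\approx-4$. This proves (i).

(ii) Put $\psi_a=y_1+y_2+x_2$ and $\psi_b=y_1+2y_2+x_3$. Take the upper-level constraints $\|w\|_\infty\le1$, and let

$$\Gamma=(-1,0),\qquad f=-y_1-2y_2-\psi_a-\psi_b.$$

The two robust lower-level constraints are

$$y_1+v_1y_2+v_2x_1\le0,\qquad\tfrac{1-v_1}2\psi_a+\tfrac{1+v_1}2\psi_b+v_2-1\le0.$$

Perturb all coefficients slightly. Assumption A holds with the vector $(-1,0)$. Write the first constraint as $t_0+v_1t_1+v_2t_2\le0$. Keep the names $\psi_a,\psi_b$ for the second constraint at $v=(-1,1)$ and $v=(1,1)$; its other two vertices are inactive at all feasible points. The functions $(t_0,t_1,t_2,\psi_a,\psi_b)$ are affine coordinates. Let $\bar w$ be their origin.

Pairing $A(w)\mu(\lambda)=0$ with $(-1,2)$ shows that the first constraint must be active at a vertex with $v_1=-1$. Thus all feasible points satisfy

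$$t_1\le0,\qquad t_0=-|t_1|-|t_2|,\qquad\psi_a\le0,\qquad\psi_b\le0.$$

The linear form $f-f(\bar w)$ is close to $-t_0-2t_1-\psi_a-\psi_b$, so it is positive on this cone away from the origin. The multipliers below show that $\bar w$ is feasible, so it is the unique solution.

In our coordinates, put

$$\omega_1=(-1,0,1,0,0),\qquad\omega_2=(-1,0,-1,0,0),\qquad\omega_3=(-1,-1,0,0,0).$$

Along each $\omega_i$, the first constraint is satisfied and remains active at some vertex with $v_1=-1$. There is a multiplier $\lambda^i$ with weights close to $(1,\frac35,\frac15,\frac15)$ on the index $0$, that vertex, $a$ and $b$, and zero elsewhere. There is also a solution $\lambda'$ of $A\mu(\lambda)=0$ supported on $0,a,b$, with weights close to $(1,2,-1)$. For small $\delta>0$ define

$$z_i(s):=\big(\bar w+\delta s\,\omega_i,\ (1-s^2)\lambda'+s^2\lambda^i\big)\quad(i=1,2,3),$$
$$z_0(s):=\big(\bar w,\ (1-s^2)\lambda'+s^2\lambda^1\big).$$

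These arcs satisfy the equations and lie in $X$ for $s$ near $1$. The vector $d:=\dot z_1(0)+\dot z_2(0)-\dot z_3(0)$ has $w$-part $\delta(-1,1,0,0,0)$ and $\lambda$-part zero. No active $\psi_p$ increases along $d$, while $\partial_df\approx-\delta$. So Lemma 3.3 applies. □

In (i), the product $\lambda_3t_1$ vanishes along $z_0$ and has negative derivative along $d$. This shows how the constraints (3.1) remove the obstruction.

## 4 Application to electric vehicle charging

For the charging model of [7, Sect. 4], an elementary argument gives a certificate of type (3.2) in degree two, with no genericity assumption. Let $x_t,y_t$ be the amounts charged and discharged in slot $t$. Put $z_t:=x_t-y_t$ and $s_t:=\sum_{t'\le t}z_{t'}$. The model minimizes $f=\sum_{t=1}^T(L_t+z_t)z_t$ subject to $x_ty_t=0$ and the affine constraints

$$
\begin{gathered}
0\le x_t\le x^{\max},\qquad0\le y_t\le y^{\max},\qquad L_t+ux_t\le M\quad(u\in\{\alpha_1,\gamma_1\}),\\
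s_T=D,\qquad y_t\le s_{t-1},\quad s_{t-1}+x_t\le C\quad(t\ge2).
\end{gathered}\tag{4.1}
$$

Here $L_t$ is the baseload and $[\alpha_1,\gamma_1]$ is the uncertainty interval. We use the complementarity constraints directly, without $\lambda$.

**Proposition 4.1** *Suppose that the model is feasible and $L_t\le M$ for all $t$. Then it has a unique solution $\bar w$, and*

$$f-\bar f=\|w-\bar w\|^2+a-2\sum_tx_ty_t,$$

*where $a$ is a nonnegative combination of the slacks in (4.1) plus a multiple of $s_T-D$.*

*Proof* Minimize the convex function $f$ over the polytope (4.1). Subtracting $\min\{x_t,y_t\}$ from both $x_t$ and $y_t$ preserves $f$ and, since $L_t\le M$, also (4.1). So some minimizer $\bar w$ satisfies $\bar x_t\bar y_t=0$ for all $t$. We have

$$f-\bar f=\langle\nabla f(\bar w),w-\bar w\rangle+\sum_t(z_t-\bar z_t)^2,$$

and the linear part has the form required of $a$ by Farkas' lemma. Finally,

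$$(z_t-\bar z_t)^2=(x_t-\bar x_t)^2+(y_t-\bar y_t)^2+2\bar y_tx_t+2\bar x_ty_t-2x_ty_t.$$

This gives the identity, which implies uniqueness. □

Thus a relaxation with scalar multipliers and $2T$ second-order cones, one for each univariate square, returns the optimal cost and schedule for every horizon $T$.

## 5 Conclusions and outlook

Generic finite convergence of the moment-SOS hierarchy does not survive the Fritz John reformulation of an equilibrium constraint. Under Assumptions A and B, the products (3.1) restore it for all dimensions, degrees and polytope uncertainty sets. When all products of constraints are allowed, quadratic SOS multipliers or second-order cones suffice. For the question in [7, Remark 3.6], regularity is a verifiable sufficient condition for these modified hierarchies, while Theorem 3.4 shows that it is not sufficient for those of [7, Sect. 3.1].

We give no bound on the level $k_0$. We also do not treat nonpolyhedral uncertainty sets, or the subproblems of [18], in which multipliers are eliminated and cuts are added. These are natural next questions.
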